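# Sinkhorn Descent on the Line Finds Near-Optimal Sketches from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn Descent (SD) approximates a probability measure by moving $N$ equally weighted particles along a kernelized gradient of the Sinkhorn divergence. Its known optimality guarantee requires a fully supported limit, so it never applies to finitely many particles. We prove a global guarantee for the finite-particle, discrete-time algorithm on the real line. It holds for every compactly supported target, every fixed regularization and every initialization with distinct particles, provided the kernel has a Laplace component, however small. The iterates converge, and the limit has loss at most $N^{-2+o(1)}$. This exponent is worst-case optimal among all $N$-particle measures. If the target is not singular, the loss is at most $N^{-c\log\log N}$. Both the Laplace component and the restriction to one source measure matter: with a smooth kernel a strict saddle can attract an open set of initializations, and with two sources SD can miss the barycenter by a constant.

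## 1 Introduction

Shen, Wang, Ribeiro and Hassani [1] introduced Sinkhorn Descent to compute barycenters under the Sinkhorn divergence. Their basic test case is *distribution sketching*: there is one source measure, and it must be summarized by $N$ particles. The objective is nonconvex in the particle positions, yet the algorithm produces very good sketches. Existing results on this kind of descent fall into three classes.

(i) Some make assumptions on the trajectory. In [1], global optimality is derived when an accumulation point has full support, which no $N$-particle measure has. The analyses of MMD descent in [7, 8] constrain the whole sequence of iterates.

(ii) Some concern special or nearby measures. Carlier, Chizat and Laborde [4] asked whether the Wasserstein gradient flow of the Sinkhorn divergence reaches its target. Hardion and Lacombe [5] answered this when both the target and the initial measure are Gaussian. For Stein variational descent, another kernelized flow, local rates are proved in [9].

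(iii) Some leave an error floor. Feng [6] bounds the long-time squared Wasserstein error of the Sinkhorn flow by a constant times $\gamma d$, where $\gamma$ is the regularization.

None of these shows that the error of SD vanishes as $N$ grows with $\gamma$ fixed. We prove this in dimension one, with the optimal worst-case exponent. Our contributions are the following.

- If the kernel has a Laplace component, SD converges from every configuration of distinct particles to a sketch with loss $O(N^{-2+\epsilon})$, for every $\epsilon>0$. The bound is uniform over all targets in a given interval. No $N$-particle method can beat $N^{-2}$ in the worst case, and independent sampling gives order $N^{-1}$ [10].
- If the target has a nonzero absolutely continuous part, the same algorithm beats every power of $N$. No smoothness is needed.
- Restricting the update to a reproducing kernel Hilbert space (RKHS), which [1] does for technical reasons, can decide the outcome. We give a smooth, strictly positive definite kernel for which SD stalls at a constant loss. We also show that the theorem fails for two sources.

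The results describe the limit of the iterates and do not bound the number of iterations. They cover a Gaussian kernel plus an arbitrarily small Laplace term. The purely Gaussian kernel is left open.

**Notations.** For $x\in\mathbb R^N$ let $\alpha_x=\frac1N\sum_i\delta_{x_i}$. An atom of $\alpha_x$ is *multiple* if it carries at least two particles. For a compactly supported signed measure $\mu$, write $|\mu|$ for its total variation norm and $L_\mu(z)=\int e^{zy}d\mu(y)$. If $\mu\ne0$ has constant sign, put $m_\mu=L_\mu'/L_\mu$. On $\mathbb R$ this function is nondecreasing, with values in the convex hull of $\operatorname{supp}\mu$. We write $\partial=d/dz$.

### 1.1 Related Work on Zero Counting

That totally positive kernels such as $e^{zy}$ diminish oscillation is classical [11]; see [12] for ratios of transforms. We use this principle through Pólya's factorization of differential operators [13] and an estimate in the style of Levin (see [14]). Counting zeros of entire functions was used by Polyanskiy and Wu [15] to bound the number of atoms of mixture likelihood estimators. Logarajah, Knoblauch and Sharrock [16] use zero counting to force collisions, and then instability, for an MMD objective with optimized weights. Our convergence proof follows the Łojasiewicz scheme of [17].

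Two obstacles are specific to SD. First, a lone particle cannot split, so the oscillation argument must tolerate atoms of mass $1/N$ at which nothing is known about stability. Second, the kernel matrix degenerates when particles collide, so neither [17] nor saddle-avoidance theorems such as [18] apply directly.

## 2 Sinkhorn Barycenter

All measures are compactly supported in $\mathbb R$, and $c(x,y)=\frac12(x-y)^2$. The entropic transport cost and its dual form are

$$
\begin{aligned}
\mathrm{OT}_\gamma(\alpha,\beta)&=\min_{\pi\in\Pi(\alpha,\beta)}\langle c,\pi\rangle+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta)\\
&=\max_{f,g}\ \langle f,\alpha\rangle+\langle g,\beta\rangle-\gamma\langle e^{(f\oplus g-c)/\gamma}-1,\alpha\otimes\beta\rangle .
\end{aligned}\tag{1}
$$

The maximizers $f_{\alpha,\beta},g_{\alpha,\beta}$ are the Sinkhorn potentials. They are extended to $\mathbb R$ by their optimality equations, and we choose $f_{\alpha,\alpha}=g_{\alpha,\alpha}$. The Sinkhorn divergence is

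$$S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta).$$

By [2], it is nonnegative, vanishes only when $\alpha=\beta$, is strictly convex in $\alpha$, and satisfies

$$S_\gamma(\alpha',\beta)\ge S_\gamma(\alpha,\beta)+\langle f_{\alpha,\beta}-f_{\alpha,\alpha},\alpha'-\alpha\rangle.\tag{2}$$

The barycenter of $\beta_1,\dots,\beta_n$ minimizes $\frac1n\sum_iS_\gamma(\cdot,\beta_i)$. Except in Proposition 5, we take $n=1$.

## 3 Methodology

**The algorithm.** Define the velocity $v_\alpha=(f_{\alpha,\alpha}-f_{\alpha,\beta})'$. Given a kernel $k$ and a step size $\eta$, SD [1, Algorithm 1] updates $\alpha^t=\alpha_{x^t}$ by

$$x_i^{t+1}=x_i^t+\eta\,u^t(x_i^t),\qquad u^t=\frac1N\sum_{j=1}^Nv_{\alpha^t}(x_j^t)\,k(\cdot,x_j^t).\tag{3}$$

With several sources, the velocities are averaged.

**Alternative formulation.** Rescaling space by $\sqrt\gamma$ reduces everything to $\gamma=1$. We assume this in all proofs and write $S=S_1$. Set

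$$da=e^{f_{\alpha,\alpha}(x)-x^2/2}d\alpha,\qquad db=e^{g_{\alpha,\beta}(y)-y^2/2}d\beta.$$

Shifting the potentials multiplies $b$ by an arbitrary positive constant. The optimality equations read $f_{\alpha,\alpha}=z^2/2-\log L_a$ and $f_{\alpha,\beta}=z^2/2-\log L_b$. Hence

$$d\alpha=L_a\,da,\qquad v_\alpha=m_b-m_a=\frac{W}{L_aL_b},\qquad W:=L_aL_b'-L_a'L_b.\tag{4}$$

The function $W$ is the Laplace transform of the image of $(y-x)\,da(x)\,db(y)$ under $(x,y)\mapsto x+y$.

## 4 Analysis

**Assumption 1.** The target $\beta$ is supported in $[-R,R]$.

**Assumption 2.** The kernel is $k(x,y)=k_0(x,y)+\theta e^{-|x-y|/\sigma}$. Here $\theta,\sigma>0$, and $k_0$ is any positive semidefinite kernel of class $C^2$, possibly zero.

### 4.1 The Limit of the Iterates

**Definition 1.** A measure $\alpha=\alpha_x$ is *stable* if $v_\alpha=0$ at every atom and $v_\alpha'\le0$ at every multiple atom.

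**Proposition 1.** *Under Assumptions 1 and 2, let the initial particles be distinct. There is $\eta_0>0$, depending on $x^0,\beta,\gamma,k$, such that for $0<\eta\le\eta_0$ the iterates (3) converge and their limit is stable. Every local minimizer of $x\mapsto S_\gamma(\alpha_x,\beta)$ is also stable.*

The proof is in Appendix B. The Laplace component places collisions at finite distance in the RKHS geometry, and the trajectory has finite length in that geometry.

### 4.2 The Loss of a Stable Measure

**Proposition 2.** *Let $\gamma=1$, $R\ge1$ and $0<\delta\le\delta_0(R)$. For $N\ge N_0(\delta,R)$, every stable $N$-particle measure $\alpha$ satisfies one of the following, with $C=C(R)$.*

*(A) $S(\alpha,\beta)\le N^{-(\delta/4)\log\log N}$.*

*(B) $S(\alpha,\beta)\le N^{-2+C\sqrt\delta}$, and some monic real-rooted polynomial $P$ of degree at most $\delta\log N$ satisfies $\int P^2d\beta\le N^{-1+C\sqrt\delta}$.*

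The proof is in Appendix C. To see the mechanism, suppose $\alpha$ has $h$ atoms, all multiple, and let $P$ be the monic polynomial vanishing on them. Stability forces $2h-1$ sign changes of $v_\alpha$, ending with a negative sign. A generalized Rolle theorem then gives a point $z$ with

$$\int P(y)^2e^{zy}db(y)=P(\partial)^2L_b(z)\le0.$$

So $\beta$ lives on the atoms of $\alpha$. In general, we remove distant atoms by an exact operator identity and absorb the lone particles into a Gauss quadrature.

### 4.3 Global Convergence

**Theorem 1.** *Under Assumptions 1 and 2, run SD from any $N$ distinct particles with $0<\eta\le\eta_0$. The iterates converge to a measure $\alpha^\infty$ with the following properties.*

*(i) For every $\epsilon>0$,*
$$S_\gamma(\alpha^\infty,\beta)\le C(\epsilon,R,\gamma)\,N^{-2+\epsilon}.$$

*(ii) If $\beta$ is not singular with respect to Lebesgue measure, there is $c=c(\beta,\gamma)>0$ such that for all $N\ge N_0(\beta,\gamma)$,*
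$$S_\gamma(\alpha^\infty,\beta)\le N^{-c\log\log N}.$$

*Both bounds also hold at every local minimizer of the $N$-particle loss.*

*Proof.* Rescale to $\gamma=1$ and enlarge $R$ so that $R\ge1$. By Proposition 1 it suffices to treat stable measures. Part (i) follows from Proposition 2 with $C\sqrt\delta\le\epsilon$. Small $N$ are covered by the bound $S\le3R^2$ in Appendix C.1.

For (ii), choose $c_1>0$ and a set $E$ of Lebesgue measure $|E|>0$ such that $d\beta\ge c_1\mathbf 1_E\,dy$. We have $\int_E\log|y-x|\,dy\ge-2$ for every real $x$. By Jensen's inequality, every monic real-rooted $P$ of degree at most $\delta\log N$ satisfies

$$\int P^2d\beta\ge c_1|E|\,N^{-4\delta/|E|}.$$

For small $\delta$ and large $N$ this excludes (B). ∎

The exponent in (i) cannot be improved by any algorithm.

**Proposition 3.** *There is $c=c(R,\gamma)>0$ such that, for every $N$, some target on $[-R,R]$ satisfies $\inf_{x\in\mathbb R^N}S_\gamma(\alpha_x,\beta)\ge cN^{-2}$.*

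## 5 Counterexamples

Both examples have $\gamma=1$ and live on the line. They are proved, along with Proposition 3, in Appendix D.

**Proposition 4 (A smooth kernel).** *There are a two-atom target, a constant $c>0$, and a smooth, bounded, Lipschitz, positive, integrally strictly positive definite kernel with the following property. For every even $N\ge4$, SD with small steps converges from a nonempty open set of initializations to a strict saddle with loss $c$.*

This kernel meets the kernel assumptions of [1]. Thus a good landscape does not by itself make SD succeed. By Theorem 1, adding any positive multiple of a Laplace kernel removes the trap.

**Proposition 5 (Two sources).** *Let $\beta_1=\delta_0$ and $\beta_2=\frac12(\delta_{-4}+\delta_4)$. There is $c>0$ such that, for infinitely many $N$ and every continuous kernel, SD with small steps stays at least $c$ above the optimal barycenter value from a nonempty open set of initializations.*

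## A Preliminaries on Laplace Transforms

We use the Fock norm $\|F\|^2=\sum_j|F^{(j)}(0)|^2/j!$ on entire functions. It satisfies $\langle F,L_\mu\rangle=\int F\,d\mu$ and, for real $x$,

$$|F(x)|\le\|F\|e^{x^2/2},\qquad|F'(x)|\le\|F\|(1+|x|)e^{x^2/2}.\tag{5}$$

By (4), $\|L_a\|=1$.

**Lemma 1.** *Let $a_\beta$ be the measure $a$ associated with $\beta$, and let $r=L_b/L_a$. For every normalization of $b$,*

$$\tfrac12\|L_a-L_{a_\beta}\|^2\le S(\alpha,\beta)\le\int(r-1-\log r)\,d\alpha+\tfrac12\|L_b-L_a\|^2.$$

*Proof.* Testing the dual of $\mathrm{OT}(\alpha,\beta)$ with $(f_{\alpha,\alpha},f_{\beta,\beta})$ gives $S\ge1-\langle L_a,L_{a_\beta}\rangle$, which is the lower bound. Testing the dual of $\mathrm{OT}(\beta,\beta)$ with $(g_{\alpha,\beta},g_{\alpha,\beta})$ gives $S\le-\int\log r\,d\alpha+\frac12(\|L_b\|^2-1)$. Now use $\int r\,d\alpha=\langle L_a,L_b\rangle$. ∎

**Lemma 2.** *Let $\mu$ be supported in $[-\tau,\tau]$.*

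*(a) If $L_\mu$ has $p$ zeros in $[-r,r]$, counted with multiplicity, then $|L_\mu(z)|\le|\mu|e^{\tau r}(2\tau r)^p/p!$ for complex $|z|\le r$.*

*(b) If $\mu$ is positive and $|\operatorname{Im}z|\le1/\tau$, then $|L_\mu(z)|\ge\frac12L_\mu(\operatorname{Re}z)$ and $|m_\mu(z)|\le2\tau$.*

*Proof.* Part (a) is the Hermite interpolation remainder bound, with $|L_\mu^{(p)}|\le|\mu|\tau^pe^{\tau r}$ on the disc. Part (b) follows from $\cos1>\frac12$. ∎

For a compact interval $I$, let $\mathcal A_p(I)$ be the closure in $C^\infty(I)$ of the set of real functions $G$ that admit points $z_0<\dots<z_p$ in $I$ with $(-1)^{p-i}G(z_i)<0$. So $G$ alternates $p$ times and ends negative. This class is preserved by multiplication by positive smooth functions. By Rolle's theorem, its members have at least $p$ zeros counted with multiplicity.

**Lemma 3.** *Let $G\in\mathcal A_p(I)$ with $I=[-\rho,\rho]$ and $p\ge1$. Let $\lambda_1,\dots,\lambda_p$ be smooth real functions bounded by $\Lambda$, and put $\mathcal D=(\partial-\lambda_p)\cdots(\partial-\lambda_1)$. Then $(\partial-\lambda_1)G\in\mathcal A_{p-1}(I)$, and*

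$$\min_I\mathcal DG\le0,\qquad\max_I|G|\le e^{4\Lambda\rho}\frac{(4\rho)^p}{p!}\max_I|\mathcal DG|.$$

*Proof.* By continuity we may assume strict alternation. The mean value theorem for $Ge^{-\int\lambda_1}$ gives the first claim, and iterating gives the second.

Put $G_0=G$ and $G_i=(\partial-\lambda_i)G_{i-1}$. Select $p$ zeros of $G_0$, and inductively select $p-i$ zeros of $G_i$ between those of $G_{i-1}$. The smallest selected zeros satisfy $\zeta_0<\dots<\zeta_{p-1}$, and

$$G_{i-1}(z)=\int_{\zeta_{i-1}}^z e^{\int_w^z\lambda_i}\,G_i(w)\,dw.$$

Iterating expresses $G(w_0)$ as an integral over $(w_1,\dots,w_p)$, with $w_i$ between $w_{i-1}$ and $\zeta_{i-1}$. Since the $\zeta_i$ increase, the sequence $(w_i)$ first decreases and then increases. Its total variation is therefore at most $4\rho$. The domain of integration has volume at most $\sum_j(2\rho)^p/(j!(p-j)!)=(4\rho)^p/p!$. ∎

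**Lemma 4.** *Suppose $\mu$ and $\mu'=(y-x)\mu$ are nonzero and each has constant sign. Then*

$$(\partial-m_{\mu'})(\partial-x)=(\partial-x-m_{\mu'}+m_\mu)(\partial-m_\mu).\tag{6}$$

*Consequently, let $\mu$ be positive with $h$ atoms in $[-T,T]$, and let $P$ be the monic polynomial of degree $h$ vanishing on them. Then*

$$P(\partial)^2=\mathcal D\,(\partial-m_\mu),$$

*where $\mathcal D$ is a product of $2h-1$ factors $\partial-\lambda_i$. Each $\lambda_i$ is real on $\mathbb R$, and is holomorphic and bounded by $5T$ on $|\operatorname{Im}z|\le1/T$.*

*Proof.* Both sides of (6) have the same coefficients of $\partial^2$ and $\partial$, and both annihilate the nonvanishing function $L_\mu$. So they agree. Apply (6) $h-1$ times, each time removing the largest atom. The last measure has a single atom $y$, and its function $m$ is the constant $y$. This factors $P(\partial)$ with rightmost factor $\partial-m_\mu$. Multiply on the left by $P(\partial)$ and use Lemma 2(b). ∎

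## B Proof of Proposition 1

Constants in this section may depend on all the data, including $N$ and $\eta$.

**Descent.** Let $E(x)=S(\alpha_x,\beta)$. Eliminating $g$ from (1) gives

$$\mathrm{OT}(\alpha_x,\beta)=\max_{f\in\mathbb R^N}\ \frac1N\sum_if_i-\int\log\Big(\frac1N\sum_ie^{f_i-c(x_i,y)}\Big)d\beta(y).$$

The objective is analytic, and its Hessian in $f$ is negative definite modulo constants. The same holds with $\alpha_x$ in place of $\beta$. By the implicit function theorem, $E(x)$ and $v_{\alpha_x}(z)$ are real analytic, and $\partial_iE=-v_{\alpha_x}(x_i)/N$. Since $\mathrm{OT}(\alpha_x,\alpha_x)\le\log N$, the sublevel sets of $E$ are compact.

Write $u=u_0+\theta u_1$, where $u_0$ and $u_1$ are defined as in (3) with $k_0$ and the Laplace kernel. The RKHS norm $U$ of $u$ satisfies

$$U^2=\|u_0\|_{k_0}^2+\theta\|u_1\|_\sigma^2,\qquad\|\phi\|_\sigma^2=\frac1{2\sigma}\int(\phi^2+\sigma^2\phi'^2).$$

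On bounded sets, $|u_0|$, $|u_0'|$ and $|u_1|$ are at most $CU$. Also $\sum_i\partial_iE\cdot u(x_i)=-U^2$. By compactness, for small $\eta$ the iterates remain in the initial sublevel set, the order $x_1<\dots<x_N$ is preserved, and $E_t=E(x^t)$ satisfies

$$E_{t+1}\le E_t-\tfrac\eta2U_t^2.\tag{7}$$

**Finite length.** Use the coordinates $w_0=x_1$ and $w_i=\sqrt{x_{i+1}-x_i}$. In these, $E$ becomes an analytic function $\tilde E$ on $\mathbb R^N$. For $i\ge1$, Cauchy–Schwarz gives

$$|w_i^{t+1}-w_i^t|\le\eta\,\frac{|u(x_{i+1})-u(x_i)|}{w_i}\le\eta\|u'\|_{L^2(x_1,x_N)}\le CU_t.$$

Let $\phi_i$ be continuous and piecewise linear, equal to $0$ up to $x_i$, to $1$ on $[x_{i+1},x_N]$, and to $0$ after $x_N+1$. Then $\|\phi_i\|_\sigma\le C/w_i$, so

$$\Big|\frac{\partial\tilde E}{\partial w_i}\Big|=\frac{2w_i}N\Big|\sum_{l>i}v(x_l)\Big|=2w_i|\langle u_1,\phi_i\rangle_\sigma|\le CU_t.$$

The corresponding bounds for $w_0$ follow in the same way, with a cutoff equal to $1$ on $[x_1,x_N]$.

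Let $E_\infty=\lim E_t$. Apply the Łojasiewicz gradient inequality near the compact set of accumulation points of $w^t$. It gives $\vartheta\in(0,1)$ such that $(E_t-E_\infty)^{1-\vartheta}\le C|\nabla\tilde E(w^t)|\le CU_t$ for large $t$. With (7) and concavity,

$$U_t\le C\big[(E_t-E_\infty)^\vartheta-(E_{t+1}-E_\infty)^\vartheta\big].$$

Hence $\sum_tU_t<\infty$ and $x^t$ converges. At the limit $u_1=0$. The Laplace kernel is strictly positive definite, so $v$ vanishes at every atom.

**Stability.** Suppose that exactly the particles $i_0,\dots,i_1$, with $i_0<i_1$, converge to an atom at which $v'>0$. For large $t$, the numbers $v(x_{i_0}),\dots,v(x_{i_1})$ then increase.

Between particles $\sigma^2u_1''=u_1=O(U_t)$, and at $x_l$ the derivative $u_1'$ jumps by $-2v(x_l)/(\sigma N)$. The cluster is flanked by particle-free intervals whose lengths are bounded below, so $u_1'=O(U_t)$ on those intervals. Summing the jumps gives $\sum_{l=i_0}^{i_1}v(x_l)=O(U_t)$ and, on a gap $(x_i,x_{i+1})$ inside the cluster,

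$$u_1'=-\frac2{\sigma N}\sum_{l=i_0}^iv(x_l)+O(U_t).$$

An initial partial sum of an increasing sequence is at most the absolute value of the total sum. Thus $u'\ge-CU_t$ on the gap, and one step multiplies its length by at least $1-CU_t$. Since $\sum_tU_t<\infty$, the length does not tend to zero. This is a contradiction.

Finally, at a local minimizer $v$ vanishes on the atoms. Moving two coincident particles by $\pm s$ changes $E$ by $-s^2v'/N+o(s^2)$, so $v'\le0$ at multiple atoms. ∎

## C Proof of Proposition 2

Let $x_1,\dots,x_J$ now denote the distinct atoms of $\alpha$, and write $a_j=a(\{x_j\})$ and $v=v_\alpha$. Take $\delta\le1/(6R)$ and set

$$\rho=2\sqrt{\log N},\qquad I=[-\rho,\rho],\qquad\ell=\lceil\delta\log N\rceil.$$

Constants $C$ depend only on $R$, and $N$ is large in terms of $\delta$ and $R$. Until C.4 we normalize $|b|=|a|$.

### C.1 Location of the Atoms

Let $(X,X')$ and $(X,Y)$ follow the optimal plans for $(\alpha,\alpha)$ and $(\alpha,\beta)$. Since $v=0$ on the atoms, $\mathbb E[X'|X]=\mathbb E[Y|X]$. In the Fock space, multiplication by $z$ is adjoint to $\partial$, and $\|zF\|^2=\|F'\|^2+\|F\|^2$. Therefore

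$$\mathbb EX^2=\langle L_a'',L_a\rangle=\langle L_a',zL_a\rangle\le\|L_a'\|^2+\tfrac12=\mathbb E[XX']+\tfrac12=\mathbb E[XY]+\tfrac12.$$

(The self-plan inequality used here also appears in [6].) It follows that $\mathbb EX^2\le R^2+1\le2R^2$. The product coupling then gives $S\le3R^2$.

Markov's inequality gives $\alpha([-2R,2R])\ge\frac12$. By (5), $L_a(x)\le e^{x^2/2}$. With $c_0=\frac12e^{-2R^2}$ we obtain

$$c_0\le a([-2R,2R])\le|a|\le1,\qquad L_a(z)\ge c_0e^{-2R|z|}\quad(z\in\mathbb R).\tag{8}$$

At each atom $|m_a|=|m_b|\le R$. By monotonicity, $|m_a|\le R$ on the convex hull of the atoms, so $L_a(x_j)\le Ce^{R|x_j|}$. On the other hand,

$$L_a(x_j)^2\ge a_je^{x_j^2}L_a(x_j)=\alpha(\{x_j\})\,e^{x_j^2}\ge e^{x_j^2}/N.\tag{9}$$

Hence $|x_j|<\rho$ and $a_j\ge N^{-1}e^{-\rho^2/2}=N^{-3}$ for all $j$.

### C.2 Many Zeros Imply (A)

Suppose $v$ has at least $\ell$ zeros in $[-1/\delta,1/\delta]$, counted with multiplicity. For any fixed $r\ge1/\delta$, Lemma 2(a) gives, on $|z|\le r$,

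$$|W|\le2\rho\,e^{2\rho r}(4\rho r)^\ell/\ell!=(\log N)^{-(1/2-o(1))\ell}.\tag{10}$$

On the disc $|z|\le1/\rho$, Lemma 2(b) and (8) bound $|L_a|$ above and below by constants. So $L_b-L_a=L_a\int_0^zW/L_a^2$ has modulus at most $(\log N)^{-\ell/3}$ there. Take an even integer $p\in[\ell/6,\ell/5]$. Cauchy's estimate yields

$$\int x^pda\le R^p+p!\,\rho^p(\log N)^{-\ell/3}\le2R^p.$$

As $a_j\ge N^{-3}$, all atoms lie in $[-r,r]$ for some $r=r(\delta,R)\ge1/\delta$. Now (2) with $\alpha'=\beta$, together with (4) and (10), gives

$$S\le2r\max_{[-r,r]}|v|\le(\log N)^{-\ell/4}.$$

This proves (A).

*From now on, $v$ has fewer than $\ell$ zeros in $[-1/\delta,1/\delta]$.* In particular, fewer than $\ell$ atoms lie there.

### C.3 The Number of Atoms

We claim that $J\le900\log N$. Let $\rho_*=\max_j|x_j|$. The claim is clear if $\rho_*\le3R$. Otherwise suppose it fails, and set $r=J/(100\rho_*)\ge\rho_*$.

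Apply Lemma 2(a) with $\tau=2\rho_*$ and the $J$ atoms as zeros. On $[-r,r]$ it gives $|W|\le2\rho e^{-2J}$, while $L_aL_b\ge c_0^2e^{-J/100}$. So $|v|\le1$ and $|m_a|\le2R$ on this interval. Hence

$$N^{-3}e^{\rho_*r}\le\max_\pm L_a(\pm r)\le e^{2Rr}.$$

Thus $\rho_*r/3\le3\log N$, that is, $J\le900\log N$. This contradiction proves the claim.

### C.4 Removing the Distant Atoms

Write $X\lesssim Y$ if $X\le N^{C\sqrt\delta}Y$. The quantities $C^\ell$ and $e^{C\rho}$, and all fixed powers of $\log N$, are $\lesssim1$. Moreover,

$$\rho^{2q}/q!\le\delta^{-\ell}e^{\delta\rho^2}\lesssim1\qquad(q\le\ell).\tag{11}$$

Choose $T\in[2R,3R]$ such that

$$\prod_j\min\{1,\,||x_j|-T|\}\ge e^{-2\ell}.\tag{12}$$

Such a $T$ exists by averaging the logarithm over $T$. Indeed, fewer than $\ell$ factors can differ from $1$, and each has logarithmic integral at least $-2$.

Call an atom *inner* if $|x_j|<T$ and *outer* otherwise. Put $\omega(y)=\prod_{\rm outer}(1-y/x_j)$. Then

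$$1\lesssim|\omega(y)|\lesssim1\qquad(y\in\mathbb C,\ |y|\le T).\tag{13}$$

To see this, note that a factor with $|x_j|\le1/\delta$ has modulus between $\min\{1,|x_j|-T\}/(T+1)$ and $2$, so (12) controls these factors. The others number at most $900\log N$, and each has modulus within $3R\delta$ of $1$.

The measures $\hat a=\omega a$ and $\hat b=\omega b$ are positive and supported in $(-T,T)$. Renormalize $b$ so that $|\hat b|=|\hat a|$. This common mass is both $\lesssim1$ and $\gtrsim1$. Define

$$F=L_{\hat b}-L_{\hat a},\qquad G=(\partial-m_{\hat a})F=(\partial-m_{\hat a})L_{\hat b}.$$

Since $F(0)=0$,

$$F(z)=L_{\hat a}(z)\int_0^zG/L_{\hat a}.\tag{14}$$

Let $h$ be the number of multiple inner atoms, and let $q=2h$. Fewer than $\ell$ inner atoms carry at least half of the mass of $\alpha$, so $h\ge1$. We claim that

$$q\le\ell\qquad\text{and}\qquad G\in\mathcal A_{q-1}(I).\tag{15}$$

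Add to $v$ a small positive multiple of a polynomial with value $0$ and derivative $-1$ at every atom. The perturbed function changes sign at every atom, and it goes from positive to negative at each multiple atom. Letting the perturbation vanish gives $v\in\mathcal A_{q-1}([-T,T])$, so $q\le\ell$. If there are $J_+$ outer atoms on the right and $J_-$ on the left, each adds one alternation. Thus

$$(-1)^{J_+}v\in\mathcal A_{q-1+J_++J_-}(I).$$

Apply (6) to remove the outer atoms of $a$, always taking an extreme one. This shows that

$$(\partial-m_{\hat a})\prod_{\rm outer}(\partial-x_j)=\mathcal D'\,(\partial-m_a),$$

where $\mathcal D'$ is a product of $J_++J_-$ real factors $\partial-\lambda$. Apply both sides to $L_b$. The left side becomes a positive multiple of $(-1)^{J_+}G$, and the right side becomes $\mathcal D'(L_bv)$. Lemma 3 now gives (15).

### C.5 Absorbing the Lone Particles

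Let $H$ be the monic polynomial of degree $h$ vanishing at the multiple inner atoms. By (8) and (13), the other inner atoms have total $\hat a$-mass $\lesssim1/N$. Hence $\int H^2d\hat a\lesssim1/N$.

Let $a_0$ be the $h$-point Gauss quadrature of $\hat a$ [3]. It is positive, has $h$ nodes in $[-T,T]$, and matches the moments of $\hat a$ of order less than $q$. Its monic node polynomial $P$ minimizes $\int P^2d\hat a$ among monic polynomials of degree $h$. So

$$\int P^2d\hat a\lesssim1/N.\tag{16}$$

Put $\Gamma=\rho^q/q!$ and $\Omega=\{|\operatorname{Re}z|\le\rho+1,\ |\operatorname{Im}z|\le1/T\}$. Hermite interpolation of $y\mapsto e^{zy}$ at the doubled nodes gives

$$|L_{\hat a}(z)-L_{a_0}(z)|\le\frac{|z|^qe^{T|z|}}{q!}\int P^2d\hat a\lesssim\Gamma/N\qquad(|z|\le3\rho).$$

By Cauchy's estimate and Lemma 2(b), $\chi:=m_{\hat a}-m_{a_0}$ satisfies $|\chi|\lesssim\Gamma/N$ on $\Omega$.

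The function $L_{\hat a}G$ is the Laplace transform of a signed measure on $[-2T,2T]$ with total variation $\lesssim1$. By (15) it has $q-1$ zeros in $I$. Lemma 2 gives $|G|\lesssim\Gamma$ on $\Omega$, and then (14) gives $|F|\lesssim\Gamma$ on $\Omega$.

Factor $P(\partial)^2=\mathcal D(\partial-m_{a_0})$ by Lemma 4. Then

$$\mathcal DG=P(\partial)^2F-\mathcal D(\chi F).$$

Apply Cauchy's estimate to each factor of $\mathcal D$, shrinking the complex neighborhood of $I$ by $1/(qT)$ each time. With (11), this gives

$$\max_I|\mathcal D(\chi F)|\le(qT+5T)^{q-1}\max_\Omega|\chi F|\lesssim\frac{q!\,\Gamma^2}N=\frac{\rho^{2q}}{q!\,N}\lesssim\frac1N.$$

Together with (16), we have

$$\Big|\mathcal DG(z)-\int P(y)^2e^{zy}d\hat b(y)\Big|\lesssim\frac1N\qquad(z\in I).\tag{17}$$

By (15) and Lemma 3, $\mathcal DG\le0$ somewhere in $I$. Therefore

$$\int P^2d\hat b\lesssim1/N.\tag{18}$$

The logarithm of $db/d\beta$ is $g_{\alpha,\beta}(y)-y^2/2$. Its derivative is minus a weighted mean of the atoms of $\alpha$, so it is $\rho$-Lipschitz. With (13) and $|\hat b|\gtrsim1$, this gives $d\hat b/d\beta\gtrsim1$. So (18) proves the polynomial assertion in (B).

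### C.6 Matching the Inner Atoms with the Target

By (17) and (18), $\max_I|\mathcal DG|\lesssim1/N$. Lemma 3 and (14) now improve the bound on $F$ to $\max_I|F|\lesssim\Gamma/N$.

This bound extends to the disc $|z|\le\rho$. On that disc, the Taylor polynomial of $F$ of degree $4\ell$ has error at most $(\log N)^{-(2-o(1))\ell}$. This is below $\Gamma/N$, because $\Gamma\ge(\log N)^{-\ell}$ and $N=(\log N)^{o(\ell)}$. By Bernstein's growth inequality, the maximum of this polynomial on the disc is at most $(1+\sqrt2)^{4\ell}\lesssim1$ times its maximum on $I$.

Put $\nu=\hat b-\hat a$. Cauchy's estimate gives

$$\Big|\int y^jd\nu\Big|\lesssim\frac{j!\,\rho^{q-j}}{q!\,N}\le\frac{e^\rho}N\lesssim\frac1N\qquad(0\le j\le q).\tag{19}$$

In particular $\int H^2d(\hat a+\hat b)\lesssim1/N$. For $|\zeta|=T$, write

$$\int\frac{d\nu(y)}{\zeta-y}=\frac1{H(\zeta)^2}\left[\int\frac{H(\zeta)^2-H(y)^2}{\zeta-y}\,d\nu(y)+\int\frac{H(y)^2}{\zeta-y}\,d\nu(y)\right].$$

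The first integrand is a polynomial in $y$ of degree less than $q$, with coefficients bounded by $C^q$, so (19) applies to it. By (12), both $|H(\zeta)|$ and $\operatorname{dist}(\zeta,\operatorname{supp}\nu)$ are at least $e^{-2\ell}$. So the whole expression is $\lesssim1/N$ in modulus.

Let $a_{\rm in}$ be the restriction of $a$ to the inner atoms, and let $\Delta_0=L_b-L_{a_{\rm in}}$. Cauchy's formula gives

$$\Delta_0(z)=\int\frac{e^{zy}}{\omega(y)}d\nu(y)=\frac1{2\pi i}\oint_{|\zeta|=T}\frac{e^{z\zeta}}{\omega(\zeta)}\int\frac{d\nu(y)}{\zeta-y}\,d\zeta.$$

The Fock norm of $z\mapsto e^{z\zeta}$ is $e^{T^2/2}$. By (13), $\|\Delta_0\|\lesssim1/N$.

### C.7 Conclusion

Let $a_\pm$ be the restrictions of $a$ to the right and left outer atoms. At any atom $x$ we have $(\partial-m_a)(L_b-L_a)=L_bv=0$. This reads

$$\int(y-m_a(x))\,e^{xy}\,d(a_++a_-)(y)=\Delta_0'(x)-m_a(x)\Delta_0(x),\qquad|m_a(x)|\le R.$$

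Take $x>T$. For $y>T$ we have $y-m_a(x)\ge1$. For $y<-T$ the integrand has modulus at most $\frac32|y|e^{-2|y|}<\frac12$.

Integrate against $da_+(x)$. Use (5), together with $|a_\pm|\le\|L_{a_\pm}\|$ and $\int e^{x^2/2}da_+\le\sqrt J\,\|L_{a_+}\|$. The result is

$$\|L_{a_+}\|\le\tfrac12\|L_{a_-}\|+(1+\rho+R)\sqrt J\,\|\Delta_0\|.$$

The symmetric inequality also holds. Hence $\Delta=L_b-L_a$ satisfies $\|\Delta\|\lesssim1/N$.

For $r=L_b/L_a$, (5) and (9) give

$$\alpha(\{x_j\})\,(r(x_j)-1)^2\le\|\Delta\|^2.$$

If $\delta_0$ is small, then $|r-1|\le\sqrt N\|\Delta\|\le\frac12$ on the atoms, and so $r-1-\log r\le(r-1)^2$ there. Lemma 1 yields $S\le(J+1)\|\Delta\|^2\lesssim N^{-2}$. This completes (B). ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 3

Let $\beta=(1-t)\delta_0+t\delta_R$ with $t=c_1/N$ and $c_1$ small. Since $|a_\beta|\le1$ and $d\beta=L_{a_\beta}da_\beta$, we have $\frac12\le L_{a_\beta}(z)\le e^{R|z|}$. Hence $te^{-R^2}\le a_\beta(\{R\})\le2t$.

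Given an $N$-particle measure $\alpha$, put $D=\|L_a-L_{a_\beta}\|$. By Lemma 1 it suffices to prove $D\ge ct$, so assume $D\le t$. The function $y^2\cosh(Ry)$ has finite Fock norm, so its $a$-integral is at most $Ct$. Also $a(\{x\})e^{x^2/2}\le\|L_a\|=1$. For $|x|\ge R/2$ it follows that

$$\alpha(\{x\})\le a(\{x\})\big(e^{R|x|}+De^{x^2/2}\big)\le Ct<1/N.$$

So $\alpha$ has no atoms there, and $\psi(y)=y^2(y^2-R^2/4)$ is nonpositive on its support. Hence $ct\le\int\psi\,d(a_\beta-a)\le\|\psi\|D$. ∎

### D.2 Proof of Proposition 4

**The saddle.** Let $\beta=(1-p)\delta_{-1}+p\delta_1$ and $\bar E(y)=S(\frac12\delta_{y_1}+\frac12\delta_{y_2},\beta)$. For $p=\frac12$, the Hessian of $\bar E$ at $(-1,1)$ is positive definite. This follows from Lemma 1 and the linear independence of $e^{\pm z}$ and $ze^{\pm z}$.

Fix $p\ne\frac12$ close to $\frac12$. The implicit function theorem gives a critical point $y^*$ with positive definite Hessian $B$. The corresponding measure $\alpha^*$ has loss $c>0$.

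Put $\lambda_j=v'(y_j^*)$, and suppose both are nonnegative. As in C.4, $(\partial-m_b)L_a=-L_av$ then lies in $\mathcal A_3$. Lemmas 3 and 4 with $\mu=b$ give $\int(y^2-1)^2e^{zy}da\le0$ for some $z$. So $a$ is supported on $\pm1$, and $m_a,m_b$ are translates of $\tanh$ that agree at a point. Then $v\equiv0$, which contradicts (2) and $c>0$.

We may therefore label the atoms so that $\lambda_2<0$. Proposition 2 with large even $N$ forces $\lambda_1>0$. Thus $\alpha^*$ is a strict saddle for every even $N\ge4$.

**The kernel.** Choose $\phi\in C_c^\infty$ with $|\phi|\le1$, $\phi(y_j^*)=0$, $\phi'(y_1^*)=2$ and $\phi'(y_2^*)=1$. Set

$$k(x,y)=e^{-(x-y)^2}+\Lambda\big(1+\phi(x)\phi(y)\big).$$

Let $K,K_1,K_{12}$ be the matrices of $k,\partial_1k,\partial_1\partial_2k$ at the two atoms, and put $\Sigma=K_{12}-K_1K^{-1}K_1^\top$. Then $\Sigma_{jl}=\Lambda\phi'(y_j^*)\phi'(y_l^*)+O(1)$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that $\Sigma_{12}>\Sigma_{22}>0$.

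**An invariant region.** Describe a configuration near the saddle by its cluster means $y$ and centered deviations $\xi$. Let $s_1,s_2$ be the cluster variances and $s=s_1+s_2$. Let $V\in\mathbb R^2$ be the vector of cluster averages of $u$.

Permutation symmetry gives $\partial_\xi V=O(|\xi|)$. At the saddle, $\partial_yV=-KB$. Hence $(V,\xi)$ are local coordinates. We measure $V$ in the norm defined by $K^{-1}$, in which $I-\eta KB$ contracts by a factor $1-c'\eta$ for small $\eta$.

Let $p_l=\frac1N\sum v(x_i)$, summed over cluster $l$. Taylor expansion gives, in $C^2$,

$$u=\sum_{l=1}^2\Big[p_l\,k(\cdot,y_l)+\tfrac12\lambda_ls_l\,\partial_2k(\cdot,y_l)\Big]+o(s),$$

where $o(\cdot)$ refers to approaching the saddle. Also $V_j=u(y_j)+o(s)$. Eliminating the $p_l$ shows that, throughout cluster $j$,

$$u'=\tfrac12\sum_l\Sigma_{jl}\lambda_ls_l+O(|V|)+o(s).$$

Consider the nonempty open set $\{s_1<\kappa s_2,\ |V|<\kappa s_2,\ s_2<s_0\}$. On this set, one step of SD gives

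$$s_j^+=s_j\Big(1+\eta\big(\Sigma_{j2}\lambda_2+O(\kappa)+o(1)\big)s_2\Big),\qquad|V^+|\le(1-c'\eta/2)|V|+C\eta s_2^2.$$

Choose $\kappa$ small, and then $s_0$ small. Since $\Sigma_{12}\lambda_2<\Sigma_{22}\lambda_2<0$, both $s_2$ and $s_1/s_2$ decrease, and $|V^+|<\kappa s_2^+$. So the set is invariant, and on it $s_2^+\le s_2-c''\eta s_2^2$. Therefore $s_2$, $s_1$ and $V$ tend to zero, and the iterates converge to the saddle. ∎

### D.3 Proof of Proposition 5

At $\alpha=\frac12(\delta_{-g}+\delta_g)$, symmetry gives the averaged velocity

$$v(z)=2\tanh(4z)-g\tanh(gz).$$

The equation $v(g)=0$ has a solution $g\in(1.9,2.1)$. At this solution, $v'(\pm g)\le32e^{-8g}-g^2e^{-2g^2}<0$.

By (2), any configuration with $v=0$ and $v'<0$ at all particles is a local minimizer with positive definite Hessian, whatever the weights. The implicit function theorem therefore gives a two-atom measure $\alpha^*$ with these properties and with rational weights $(w,1-w)$, where $w\ne\frac12$.

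This measure is not symmetric. By strict convexity, its symmetrization has a smaller objective, by some amount $c>0$. Whenever $wN$ is an integer, $\alpha^*$ is a strict local minimizer of the $N$-particle objective. With small steps, SD decreases the objective and cannot leave a small component of a sublevel set around $\alpha^*$. On that component the objective is at least its value at $\alpha^*$. ∎
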